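\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}

\title{Separation Bounds for Unlabeled Unit Discs in a Simple Polygon:\\
A Counterexample and a Short Proof of a Weaker Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study indistinguishable unit-disc robots in a simple polygon, where every
component of the free space contains as many start positions as target
positions. Banyassady et al.\ (SoCG 2022) state that the robots can always reach
the targets if positions of the same type are at least $4$ apart and positions
of different types are at least $3$ apart. They also state that the second
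condition can be dropped when the free space is connected.

Both statements are false. We give an unsolvable instance with two robots and a
connected free space, in which the two separations are arbitrarily close to
$2\sqrt5\approx4.47$ and $\sqrt{10}\approx3.16$. We then give short proofs of
corrected versions. The first statement holds with $11/3$ in place of $3$. The
second, for a connected free space, holds with $6$ in place of $4$. These are
existence results, and we do not claim that $11/3$ or $6$ is optimal.
\end{abstract}

\section{Introduction}

In unlabeled multi-robot motion planning, identical robots must travel from a
set of start positions to a set of target positions without hitting the
obstacles or one another, and any robot may take any target. For unit discs in a
simple polygon, a solution is guaranteed once the positions are far enough
apart, provided that each component of the free space holds equally many starts
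and targets. Two distances matter. The \emph{monochromatic separation} $\mu$ is
a lower bound on the distance between two starts or two targets. The
\emph{bichromatic separation} $\beta$ is a lower bound on the distance between a
start and a target.

The main theorem of Banyassady et al.~\cite{banyassady} says that $\mu=4$ and
$\beta=3$ suffice. Our aim was to find a simpler proof of that theorem at full
strength. No such proof exists, because the theorem is false. We therefore give
a counterexample, followed by a simple proof of the theorem with a larger value
of $\beta$.

\paragraph{Related work.}
Without separation, the problem is PSPACE-hard for unit discs in polygons with
holes~\cite{abrahamsen}. For simple polygons, Adler, de Berg, Halperin and
Solovey~\cite{adler} proved that $\mu=\beta=4$ suffices. They reduce the problem
in one free space component to moving pebbles on a graph~\cite{kornhauser}, and
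then process the components in a topological order of an interference graph. We
use both ideas.

Banyassady et al.~\cite{banyassady} introduced the distinction between $\mu$ and
$\beta$, and gave unsolvable instances for $\mu<4$ and for $\beta<3$. Besides
their main theorem, they state that $\mu=4$ alone suffices when the free space
is connected. Our example refutes these two sufficiency claims. It does not
conflict with their lower bounds or with the theorem of~\cite{adler}. We take
from~\cite{banyassady} the idea that, when $\beta<4$, the order of the
components should be constrained only by positions that really obstruct another
component.

Solovey, Yu, Zamir and Halperin~\cite{solovey} obtain near-optimal plans when
the positions also keep their distance from the obstacles. Farhana, Filtser and
Goldshtein~\cite{farhana} recently improved the trade-offs in that setting.
Their analysis of shortest paths that pass close to another robot is related to
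our Lemma~\ref{lem:taut}. They quote the theorems of~\cite{banyassady} as
established, and we know of no earlier correction.

\paragraph{Contributions.}
In Section~\ref{sec:lower} we construct, for all $\mu<2\sqrt5$ and
$\beta<\sqrt{10}$, an unsolvable instance with two robots and a connected free
space. It consists of four rooms around a square, shaped so that a robot
anywhere in a room closes the door of the preceding room.

In Section~\ref{sec:single} we solve a single free space component when
$(\mu,\beta)=(4,11/3)$ or $(\mu,\beta)=(6,0)$. We group nearby positions into
clusters, and in each cluster we gather the robots on the starts or on the
targets, whichever are more numerous. After that the robots can be moved as
in~\cite{adler}. The blocking areas, residual components, blockable edges and
recursion of~\cite{banyassady} are not needed.

In Section~\ref{sec:multiple} we extend the result for $(4,11/3)$ to any number
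of components, each with equally many starts and targets. Thus, for $\mu=4$, the
bichromatic separation needed to guarantee a solution lies between $\sqrt{10}$
and $11/3$. Our plans are explicit and move one robot at a time, but
unlike~\cite{adler,banyassady} we do not analyze the time needed to compute
them.

\section{Definitions and notation}

The \emph{workspace} $\W$ is a closed simple polygon. We write $|xy|$ for the
distance between $x$ and $y$, $\D_r(x)$ for the open disc of radius $r$ about
$x$, and $v_1,v_2$ for the coordinates of a point $v$. The model is that
of~\cite{adler,banyassady}. A point $x$ is \emph{free} if $\D_1(x)\subset\W$,
and the free points form the \emph{free space} $\F$. Robots at $x$ and $y$
\emph{collide} if $|xy|<2$, and $\D_2(x)$ is the \emph{aura} of $x$. If $x,y$
are free and $|xy|<2$, then the segment $xy$ is covered by
$\D_1(x)\cup\D_1(y)$, so it lies in the interior of $\W$.

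\paragraph{Unlabeled multi-robot motion-planning problem.}
An instance consists of $\W$ and two sets $S,T\subset\F$ of equal size, the
\emph{starts} and the \emph{targets}. These are the two \emph{types} of
\emph{positions}; a start and a target at the same point count as two positions.
A \emph{solution} is a continuous collision-free motion of robots in $\F$ that
begins with $S$ occupied and ends with $T$ occupied. The robots may move
simultaneously. The instance has \emph{separation} $(\mu,\beta)$ if distinct
positions of the same type are at least $\mu$ apart and positions of different
types are at least $\beta$ apart. It is \emph{balanced} if every component of
$\F$ contains equally many starts and targets.

\medskip
Apart from elementary plane geometry and topology, we use only the following
standard description of shortest paths for a disc; see~\cite{chew}. The
counterexample does not depend on it.

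\begin{fact}\label{fact:shortest}
Any two points in one component of $\F$ are joined by a shortest path in $\F$.
Such a path is a simple $C^1$ curve made of finitely many line segments and arcs
of unit circles centered at vertices of $\W$.
\end{fact}

\section{A counterexample to the separation bounds}\label{sec:lower}

Let $Q=[-1,1]^2$. We call the sides of $Q$ \emph{doors}. Their midpoints are
\[
d_0=(1,0),\qquad d_1=(0,1),\qquad d_2=(-1,0),\qquad d_3=(0,-1),
\]
with indices taken modulo $4$. Put $a=(1,-1)$ and
$u_\varphi=(\cos\varphi,\sin\varphi)$. Fix $\theta\in(0,\pi/4)$ and a closed
convex polygon $\Pi$ with
\[
\D_{1+2\cos(\theta/2)}(d_3)\subset\Pi\subset\D_3(d_3).
\]
Note that $Q\subset\Pi$. Define a \emph{room} and a position by
\[
R_0=\{v\in\Pi : v_1\ge1,\ v_2\le1,\ (v-a)\cdot u_\theta\ge0\},
\qquad p_0=a+u_\theta .
\]
Let $R_i$ and $p_i$ be their images under $i$ counterclockwise quarter-turns
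about the origin. The instance, shown in Figure~\ref{fig:pinwheel}, is
\[
\W=Q\cup R_0\cup R_1\cup R_2\cup R_3,\qquad S=\{p_0,p_2\},\qquad T=\{p_1,p_3\}.
\]
Each room is a convex polygon attached to $Q$ along one door. Consecutive rooms
share only a corner of $Q$, and opposite rooms are disjoint. Hence $\W$ is a
simple polygon with the corners of $Q$ on its boundary. Since the doors have
length $2$, a free point that lies in two of the five pieces is one of
the~$d_i$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[gray!12] (-1,-1) rectangle (1,1);
\foreach \ang in {0,90,180,270}{
  \begin{scope}[rotate=\ang]
    \fill[gray!12] (1,-1)--(1.544,-3.560)
      arc[start angle=-58.9,end angle=42,radius=2.99]--(1,1)--cycle;
  \end{scope}}
\fill[green!35] (1.978,-0.792) circle (1);
\fill[green!35] (-1.978,0.792) circle (1);
\fill[violet!25] (0.792,1.978) circle (1);
\fill[violet!25] (-0.792,-1.978) circle (1);
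\foreach \ang in {0,90,180,270}{
  \begin{scope}[rotate=\ang]
    \draw[thick] (1,-1)--(1.544,-3.560)
      arc[start angle=-58.9,end angle=42,radius=2.99]--(1,1);
    \draw[dotted] (1,-1)--(1,1);
    \fill (1,0) circle (1.5pt);
    \fill (1.978,-0.792) circle (1.5pt);
  \end{scope}}
\draw[dashed] (0,-1) circle (1);
\node at (2.3,-0.8) {$p_0$};   \node at (0.8,2.3) {$p_1$};
\node at (-2.3,0.8) {$p_2$};   \node at (-0.8,-2.3) {$p_3$};
\node at (0.7,0.05) {$d_0$};   \node at (0,0.7) {$d_1$};
\node at (-0.7,0.05) {$d_2$};  \node at (0,-0.7) {$d_3$};
\node at (1.9,-2.3) {$R_0$};   \node at (2.3,1.9) {$R_1$};
\node at (-1.9,2.3) {$R_2$};   \node at (-2.3,-1.9) {$R_3$};
\node at (0.78,-0.82) {$a$};
\end{tikzpicture}
\caption{The instance for $\theta=12^\circ$, with starts in green and targets in
violet. The round walls stand for polygonal chains. A robot at $d_3$ (dashed)
collides with a robot placed anywhere in $R_0$.}
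\label{fig:pinwheel}
\end{figure}

\begin{lemma}\label{lem:pinwheel}
The free space of this polygon has the following properties.
\begin{enumerate}
\item[(a)] Every free point of $Q$ other than $d_0,\dots,d_3$ lies in $\D_1(0)$.
\item[(b)] Every free point of $R_i$ is at distance less than $2$ from both
$d_{i-1}$ and $d_i$.
\item[(c)] The points $p_i$ are free, and $\F$ is connected.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A point $v\in Q$ with $|v_1|+|v_2|\ge1$ is either some $d_i$ or at distance
less than $1$ from a corner of $Q$.

For (b) and (c), we first describe the free points of $R_0$. For
$\varphi\in[\theta,\pi/2]$, consider the convex set
\[
C_\varphi=\{w\in\Pi : w_2\le1,\ (w-a)\cdot u_\varphi\ge0\}.
\]
We claim that $v\in R_0$ is free if and only if $\D_1(v)\subset C_\varphi$ for
some such $\varphi$.

If $v$ is free, then the part of $\D_1(v)$ with $w_1\ge1$ lies in $R_0$, since
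it cannot cross a wall. Conversely, if this part lies in $R_0$, then the rest is
at most a half-disc cut off by a piece of the door, so it lies in $Q$. Now
$u_\theta$ is a nonnegative combination of $(1,0)$ and $u_\varphi$, so
$C_\varphi\cap\{w_1\ge1\}\subset R_0$. This proves the ``if'' direction. For the
other direction, we have $\D_1(v)\subset R_0\cup Q\subset\Pi\cap\{w_2\le1\}$. In
particular $\D_1(v)$ misses the convex cone
\[
\{w:(w-a)\cdot u_\theta<0,\ (w-a)\cdot u_{\pi/2}<0\}.
\]
A line through the apex $a$ separates the disc from this cone, and its normal is
$u_\varphi$ for some $\varphi\in[\theta,\pi/2]$. The claim follows.

(b) By symmetry take $i=0$, and let $\D_1(v)\subset C_\varphi$. As $\Pi$ is a
closed subset of $\D_3(d_3)$, we get $|vd_3|<2$. Hence $1\le v_1<2$. Together
with $(v-a)\cdot u_\varphi\ge1$, this forces $v_2>-1$. Also $v_2\le0$, so
$|vd_0|<\sqrt2$.

(c) For $\varphi\in[\theta,\pi/2]$, the point $a+u_\varphi$ is at distance
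$2\cos(\varphi/2)$ from $d_3$, and therefore
$\D_1(a+u_\varphi)\subset C_\varphi$. These points form a free arc from $p_0$ to
$d_0$. By the claim and the convexity of $C_\varphi$, a free segment joins every
free point of $R_0$ to this arc. The other rooms are symmetric.

A point of $Q$ is free exactly when it is at distance at least $1$ from all four
corners, because the caps of its disc that stick out of $Q$ then lie in the
discs $\D_1(d_i)\subset\W$. The set of these points is star-shaped about the
origin and contains every $d_i$.
\end{proof}

The deadlock is now easy to see. The robot from $R_0$ can go to $R_3$, but there
it locks the other robot into $R_2$. It cannot go to $R_1$, because the robot in
$R_2$ closes that door. The situation is symmetric if the other robot moves
first. The proof below also covers simultaneous motion.

\begin{theorem}\label{thm:counter}
For all $\mu<2\sqrt5$ and $\beta<\sqrt{10}$, there is an instance in a simple
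polygon that has two robots, a connected free space, separation $(\mu,\beta)$,
and no solution. In particular this holds for $(\mu,\beta)=(4,3)$.
\end{theorem}

\begin{proof}
The $p_i$ are the vertices of a square centered at the origin, with diagonal
$2|p_0|$ and side $\sqrt2\,|p_0|$. Since
$|p_0|^2=3+2\cos\theta-2\sin\theta\to5$ as $\theta\to0$, the instance has
separation $(\mu,\beta)$ for small $\theta$.

Let $\mathcal C=\{(y,z)\in\F^2:|yz|\ge2\}$, and let $X\subset\mathcal C$ consist
of the pairs that satisfy
\[
\text{(I)}\ \ y\in R_0,\ z\in Q\cup R_1\cup R_2
\qquad\text{or}\qquad
\text{(II)}\ \ z\in R_2,\ y\in Q\cup R_3\cup R_0 .
\]
The set $X$ is closed. It contains $(p_0,p_2)$, but neither $(p_1,p_3)$ nor
$(p_3,p_1)$. We show that $X$ is also open in $\mathcal C$, so that no
continuous motion leaves it.

By symmetry, let $(y,z)\in X$ satisfy (I), and let $(y',z')\in\mathcal C$ be
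sufficiently close to it. By Lemma~\ref{lem:pinwheel}(b), $z$ is neither $d_0$
nor $d_3$. So $z$, and hence $z'$, lies outside $R_0\cup R_3$. If $y\ne d_0$,
then $y'\in R_0$ and (I) persists.

Suppose that $y=d_0$. Then $z\notin R_1$ by (b), and
$z\notin Q\setminus\{d_2\}$ by (a), so $z\in R_2$. Thus $y'$ lies in no room
other than $R_0$, and $z'$ in no room other than $R_2$. If $y'\in R_0$ then (I)
holds, and if $z'\in R_2$ then (II) holds. Otherwise both points lie in
$\D_1(0)$ by (a), which contradicts $|y'z'|\ge2$.
\end{proof}

For a concrete instance, take $\theta=12^\circ$ and let $\Pi$ be a regular
$40$-gon centered at $d_3$ with inradius $1+2\cos6^\circ$. Its circumradius is
less than $2.999$. Positions of the same type are then more than $4.26$ apart,
and positions of different types more than $3.01$ apart.

The deadlock does not depend on the doors having width exactly $2$. Take a
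decreasing sequence of simple polygons that contain $\W$ in their interiors and
have intersection $\W$. Their spaces of collision-free pairs are compact and
decrease to $\mathcal C$. A decreasing intersection of compact connected sets is
connected, so the instance is unsolvable in all but finitely many of these
polygons.

\paragraph{Where the earlier proof fails.}
In~\cite[Section~4.2, arXiv version]{banyassady}, a free path between two
positions is called \emph{guaranteed} if it avoids the auras of all other
positions. Case~(iii) of the construction of guaranteed edges asserts that, if
the aura of a target $t$ obstructs the way out of a start $s$, then a guaranteed
path joins $s$ to $t$. But another start may in turn obstruct the way to $t$.
Our instance has no guaranteed path at all. A path from $p_i$ to $p_j$ visits
$d_i$ and $d_j$, which lie in the auras of $p_{i+1}$ and $p_{j+1}$, and at least
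one of these is a third position.

\section{A single free space component}\label{sec:single}

Throughout this section the instance has separation $(4,11/3)$ or $(6,0)$. In
both cases, positions of the same type have disjoint auras.

\subsection{Preliminaries}

A \emph{gap} is a segment of length less than $2$ that has its endpoints on
$\partial\W$ and otherwise lies in the interior of $\W$. A gap splits the simple
polygon $\W$ into two \emph{sides}. It contains no free point, so each component
of $\F$ lies on one side.

For free points $x,y$ with $|xy|<2$, a \emph{link} is a path in $\F$ from $x$ to
$y$ that stays in the closed disc with diameter $xy$. A link lies in the auras
of both of its ends. The next lemma is a quantitative form
of~\cite[Lemma~2]{adler}.

\begin{lemma}\label{lem:link}
Free points $x,y$ with $|xy|<2$ are either joined by a link or separated by a
gap. In particular, they are joined by a link if they lie in the same component.
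\end{lemma}

\begin{proof}
Let $x=(-\ell,0)$ and $y=(\ell,0)$. For $k\in\partial\W$, call $\D_1(k)$ an
\emph{upper} disc if $k_2\ge0$, and a \emph{lower} disc if $k_2\le0$. None of
these discs contains $x$ or $y$.

Suppose first that an upper disc $\D_1(k)$ and a lower disc $\D_1(k')$ share a
point $z$ with $|z_1|\le\ell$. By symmetry let $z_2\ge0$. Then $\D_1(k')$
contains $(z_1,0)$ but neither $x$ nor $y$. Hence $|k'_1|<\ell$, and the segment
$zk'$ meets $xy$. The triangle $kzk'$ is covered by the two discs. Its
intersection with the horizontal axis is therefore an interval that meets $xy$
and avoids $x$ and $y$, so it lies inside $xy$. Thus $kk'$ crosses $xy$. Since
$|kk'|<2$, the segment $kk'$ contains a gap that separates $x$ from $y$.

Now suppose that there is no such point $z$. For $|t|\le\ell$, let
\[
f(t)=\max_{k\in\partial\W,\ k_2\le0}
\Bigl(k_2+\sqrt{(1-(t-k_1)^2)_+}\Bigr)_+ ,\qquad s_+=\max(s,0).
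\]
This is the height to which the lower discs rise above $(t,0)$. Let $g(t)\ge0$
be the analogous depth to which the upper discs descend below $(t,0)$. Both
functions are continuous and vanish at $\pm\ell$, and by assumption they are
never both positive. We show that $z(t)=(t,f(t)-g(t))$ traces a link.

If $f(t)=g(t)=0$, then $z(t)$ is a point of $xy$ in no upper or lower disc.
Otherwise, say $f(t)>0$. Then $z(t)$ lies in no lower disc. It lies in no upper
disc either, because the points just below it lie in a lower disc. So the path
keeps distance at least $1$ from $\partial\W$, and is free.

Finally, let $k$ attain the maximum $f(t)>0$, so that $|z(t)-k|=1$. The affine
function $v\mapsto(|v-k|^2-1)-(|v|^2-\ell^2)$ is nonnegative at $x$ and $y$, and
is nondecreasing in $v_2$. It is therefore nonnegative at $z(t)$, which gives
$|z(t)|\le\ell$.
\end{proof}

We also use the basic fact about unlabeled pebbles~\cite{kornhauser,adler}. A
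\emph{move} takes a pebble along an edge to an empty vertex.

\begin{lemma}\label{lem:pebbles}
In a finite connected graph, pebbles on a vertex set $X$ can be moved to any
vertex set $Y$ of the same size.
\end{lemma}

\begin{proof}
Take a simple path from some $x\in X\setminus Y$ to some $y\in Y\setminus X$.
Advance the last pebble on this path to $y$, then the preceding pebble to the
vertex just vacated, and so on. This replaces $x$ by $y$ in $X$. Repeat.
\end{proof}

\subsection{The overlap graph}

Fix a component $F$ of $\F$, and put $A(x)=\D_2(x)\cap F$ for each position
$x\in F$. The \emph{overlap graph} has these positions as vertices, with an edge
$yz$ whenever $A(y)\cap A(z)\ne\emptyset$. Every edge joins a start to a target.
The separation ensures that no third position can obstruct an edge.

\begin{lemma}\label{lem:edge}
For every edge $yz$ of the overlap graph, some path from $y$ to $z$ in
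$A(y)\cup A(z)$ avoids the auras of all other positions.
\end{lemma}

\begin{proof}
Pick $p\in A(y)\cap A(z)$, and follow a link from $y$ to $p$ and then a link
from $p$ to $z$. Let $x$ be a third position; by symmetry it has the same type
as $z$. Its aura misses the second link, which lies in $\D_2(z)$.

Suppose that it meets the first link. Put $y$ at the origin and let $c=p/2$.
Then
\[
|c|<1,\qquad |x-c|<3,\qquad |z-2c|<2 .
\]
Hence $|xz|<6$, which is impossible under separation $(6,0)$. Under separation
$(4,11/3)$ we also have $|x|,|z|\ge11/3$, and so
\begin{align*}
|x-3c|^2&=3|x-c|^2-2|x|^2+6|c|^2<\tfrac{55}{9}<2.48^2,\\
|z-3c|^2&=\tfrac32|z-2c|^2-\tfrac12|z|^2+3|c|^2<\tfrac{41}{18}<1.51^2 .
\end{align*}
Thus $|xz|<4$, again a contradiction.
\end{proof}

\subsection{The motion plan}

Let $N(F)$ be the union of the sets $A(x)$ and of the shortest paths between
positions in $F$.

\begin{theorem}\label{thm:single}
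Consider an instance in a simple polygon with separation $(4,11/3)$ or $(6,0)$,
and a component $F$ with equally many starts and targets. If the robots outside
$F$ are ignored, the robots in $F$ can be brought to the targets in $F$, moving
one at a time and staying in $N(F)$. In particular, the instance has a solution
if its free space is connected.
\end{theorem}

\begin{proof}
Call the components of the overlap graph \emph{clusters}. From each cluster,
select either all its starts or all its targets, whichever are more numerous,
breaking ties arbitrarily. Let $M$ be the set of selected positions. No two of
them are adjacent, so the sets $A(x)$ with $x\in M$ are pairwise disjoint.

By Lemmas~\ref{lem:pebbles} and~\ref{lem:edge}, the robots can be rearranged at
will among the positions of each cluster. So they can be moved from $S\cap F$ to
some $S'\subset M$. Likewise, robots on $T\cap F$ can be moved to some
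$T'\subset M$, and this motion can be reversed. It remains to get from $S'$
to~$T'$.

Join $x,y\in M$ if some path from $x$ to $y$ in $N(F)$ avoids the auras of all
other members of $M$. By Lemma~\ref{lem:pebbles}, it suffices to show that this
graph is connected. Follow a shortest path $\gamma$ between any two members of
$M$. It makes finitely many visits to the disjoint sets $A(x)$, $x\in M$.
Suppose that consecutive visits are to $A(x)$ and $A(y)$ with $x\ne y$, and
choose points $p$ and $p'$ of $\gamma$ during these visits. Go from $x$ to $p$
by a link, along $\gamma$ to $p'$, and from $p'$ to $y$ by a link. This path
shows that $x$ and $y$ are joined. Hence the ends of $\gamma$ are connected in
the graph.
\end{proof}

\section{Multiple free space components}\label{sec:multiple}

A robot can reach through a gap and obstruct a neighboring component. We show
that, under separation $(4,11/3)$, the components can still be processed one
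after another. This takes two observations about gaps. In both, the origin is
the midpoint of the gap, and its endpoints are $(\pm h,0)$ with $0<h<1$.

\begin{lemma}\label{lem:midpoint}
If the gap separates free points $x$ and $q$ with $|xq|<2$, then
$|x|^2+|q|^2<4$.
\end{lemma}

\begin{proof}
The segment $xq$ crosses the gap at a point $r$. A free point $v$ is at distance
greater than $h$ from both $(\pm h,0)$. Hence $|v|^2>2h|v_1|\ge2\,v\cdot r$,
that is, $|vr|>|r|$. So the origin is closer to $r$ than $x$ and $q$ are, and
therefore lies in the open disc with diameter $xq$. This means that
$|x|^2+|q|^2<|xq|^2$.
\end{proof}

Put $\kappa=\sqrt3-1$.

\begin{lemma}\label{lem:taut}
A shortest path $\gamma$ in $\F$ with both ends outside $\D_2(0)$ contains no
point $q$ with $|q_1|\le h$ and $-\kappa<q_2\le0$.
\end{lemma}

\begin{proof}
Suppose that it does. Among the highest points of $\gamma$ in the rectangle
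$[-h,h]\times[-\kappa,0]$, let $v$ be the leftmost. The top, left and right
sides of the rectangle contain no free point, so $v$ is in its interior. It is
not an end of $\gamma$. The tangent at $v$ is horizontal, and just to the left
of $v$ the path is lower than $v$. By Fact~\ref{fact:shortest}, the point
$c=v-(0,1)$ is a vertex of $\W$. Note that $-\sqrt3<c_2<-1$.

Let $c'=(c_1,0)$, and let $k$ be an endpoint of the gap nearest to $c'$. The
triangle $kcc'$ lies in $\D_2(0)$. One of the two subpaths of $\gamma$ starting
at $v$ enters this triangle, and must leave it through a boundary point other
than $v$. But $kc'$ is part of the gap, and $kc$ has no free point because
$|kc|^2<1+3$. On $cc'$, the points below $v$ are too close to $c$ to be free,
and the points above $v$ are excluded by the choice of $v$. This is a
contradiction.
\end{proof}

We say that a position $x$ \emph{blocks} a component $F$ not containing it if
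$|xq|<2$ for some $q\in N(F)$. Let $F_x$ be the component of $x$. We draw an arc
$F_x\to F$ if $x$ is a start, and an arc $F\to F_x$ if $x$ is a target. The pair
$(x,q)$ is a \emph{witness} of this arc.

\begin{lemma}\label{lem:acyclic}
Under separation $(4,11/3)$, this directed graph on the components is acyclic.
\end{lemma}

\begin{proof}
Suppose that there is a directed cycle. Lemma~\ref{lem:link}, applied to a
witness of one of its arcs, gives a gap with components of the cycle on both
sides. So the cycle has an arc from side~1 to side~2 and an arc from side~2 to
side~1. Let their witnesses be $(x,q)$ and $(x',q')$. Then $x$ is a start on
side~1 or a target on side~2, while $x'$ is a start on side~2 or a target on
side~1. In particular $x\ne x'$.

By Lemma~\ref{lem:midpoint}, both $x$ and $x'$ lie in $\D_2(0)$, so they have
different types. They are therefore on the same side, and $|xx'|\ge11/3$. The
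segments $xq$ and $x'q'$ cross the gap in the same direction. We may assume that
$x,x'$ are above the horizontal axis, that $q,q'$ are below it, and that
$\rho:=|x|\ge|x'|$. Define $\delta,\eta\ge0$ by
\[
\delta^2=4-\rho^2,\qquad \eta^2=\rho^2-(11/6)^2,
\qquad\text{so that}\qquad \delta^2+\eta^2=23/36 .
\]
Lemma~\ref{lem:midpoint} gives $|q|<\delta<1$, and the parallelogram law gives
$|x+x'|\le2\eta$.

\smallskip
\emph{Every position $w$ other than $x,x'$ satisfies $|w|\ge2+\delta$.}
Otherwise
\begin{align*}
|wx|^2+|wx'|^2&=2|w|^2+|x|^2+|x'|^2-2\,w\cdot(x+x')\\
&\le2(2+\delta)^2+2(4-\delta^2)+4\eta(2+\delta)\\
&=16+8(\delta+\eta)+4\delta\eta
\ \le\ 16+8\sqrt{23/18}+23/18\ <\ 27 .
\end{align*}
But $w$ has the same type as one of $x,x'$, so the left-hand side is at least
$16+121/9>29$.

\smallskip
Let $F$ be the component of $q$; it contains neither $x$ nor $x'$. By the bound
just proved, $q$ lies in the aura of no position in $F$. Since $q\in N(F)$, it
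lies on a shortest path between two such positions, and both are outside
$\D_2(0)$. Moreover $|q_1|<h$, since otherwise $q$ would be within distance
$|q|<1$ of an endpoint of the gap. Lemma~\ref{lem:taut} now gives
$q_2\le-\kappa$. Hence $\rho^2<4-\kappa^2=2\sqrt3$, and so $\rho<1.862$.

Next, $|x_1|<\sqrt3$. Indeed, let $xq$ cross the gap at $r$, at an angle
$\varphi\le\pi/2$. If $|x_1|\ge\sqrt3$, then $|xr|\cos\varphi\ge\kappa$ and
$|rq|\sin\varphi\ge\kappa$. This gives $|xr|\cdot|rq|\ge2\kappa^2>1$, which
contradicts $|xr|+|rq|<2$.

Finally, $x_2x'_2>0$, and therefore
\[
|xx'|^2\le2\rho^2+2|x_1|\rho\le2\rho^2+2\sqrt3\,\rho<13.4<(11/3)^2,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Every balanced instance of unlabeled motion planning for unit discs in a simple
polygon with separation $(4,11/3)$ has a solution in which the robots move one
at a time.
\end{theorem}

\begin{proof}
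Process the components in a topological order of the graph of
Lemma~\ref{lem:acyclic}, applying Theorem~\ref{thm:single} to each. While $F$ is
processed, its robots stay in $N(F)$. Every other robot stands on a target in an
earlier component or on a start in a later one. By the definition of the arcs,
none of these positions blocks $F$, so there is no collision.
\end{proof}

\section{Conclusion}

For balanced instances in simple polygons with $\mu=4$, no $\beta<\sqrt{10}$
guarantees a solution, whereas $\beta=11/3$ does. For a connected free space and
no bichromatic separation, no $\mu<2\sqrt5$ guarantees a solution, whereas
$\mu=6$ does. We leave both exact thresholds open.

Our positive results make every edge of the overlap graph usable no matter which
other positions are occupied. This is more than a solution requires. The
counterexample, on the other hand, relies on obstructions that close up into a
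cycle. Does $\beta=\sqrt{10}$ already rule out every such deadlock?

\end{document}
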